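# ROBUST WIDTH IN REGION-OF-INTEREST TOMOGRAPHY: A LOWER BOUND AND A MATCHING HAAR BASIS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Region-of-interest computed tomography (ROI CT) measures only the rays that meet a subregion of the object. Goossens, Labate and Bodmann obtained error bounds for this problem by assuming a *robust width* property. We determine how good such bounds can be for continuous planar data, a centered ROI of radius $a<1$, and noise measured in $H^{1/2}$ along the detector. Let $\sigma_K(f)$ be the $\ell^1$ error of $K$-term approximation in an orthonormal basis that approximates smooth images in $L^2$ at rate $K^{-1/2}$ or faster. Any method with error at most $\rho\,\sigma_K(f)+N\epsilon$ at noise level $\epsilon$, even inside the ROI alone, must have $N\ge c\sqrt K\exp(c/\rho)$. For every $a$ we construct a basis of this class that achieves $N\le C\sqrt K\exp(C/\rho)$ on the entire field of view. The constants depend on $a$ and on the basis. The example is the Haar basis on a star of $n$ rhombi with $\sin(2\pi/n)<a$, and it has the robust width property at every sparsity level. If $\sin(2\pi/n)>a$, the guarantee on the entire field of view fails for large $K$.

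*2010 Mathematics Subject Classification.* Primary: 44A12, 65R32; Secondary: 42C40.

*Key words and phrases.* Interior tomography, robust width, Haar basis, bounded variation, instance optimality.

## 1. Introduction

Computed tomography recovers a density from its line integrals. When only a small region of interest (ROI) matters, the dose can be lowered by measuring just the rays that pass through it. The price is a loss of uniqueness: there are smooth functions, nonzero in the ROI, whose integrals vanish on all of these rays [12]. Reconstruction therefore requires a prior.

Existing results mostly use priors that describe the density inside the ROI. Katsevich, Katsevich and Wang [10] prove a stability estimate when it is a polynomial of known degree there. Klann, Quinto and Ramlau [11] treat piecewise constant densities with a weighted Haar penalty and prove convergence as the noise vanishes. Guarantees of compressed sensing type, uniform over all $K$-sparse images, were obtained by Alberti, Felisi, Santacesaria and Trapasso [1] for randomly chosen views that are not truncated.

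Goossens, Labate and Bodmann [9] proposed to obtain such guarantees for ROI CT from the robust width property (RWP) of Cahill and Mixon [3]. Assuming the $(\rho,\eta)$-RWP with $\rho$ of order $K^{-1/2}$, they bound the error inside and outside the ROI, with noise constant $2/\eta$. Their ridgelet example estimates the sparsity bound that enters the theorem, but the RWP itself is not verified. They also expect exterior reconstruction to need impractically strong sparsity. To our knowledge, it has remained unknown whether the RWP can hold at every sparsity level for a wavelet-type prior, and how large $\eta$ can be.

The aim of this paper is to answer both questions for continuous data, with noise measured in the Sobolev norm in which complete tomography is stable. We consider orthonormal bases that approximate smooth images at least at the rate $K^{-1/2}$ of the Haar basis. In this class, the best noise constant $N$ in an error bound $\rho\,\sigma_K(f)+N\epsilon$ is
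$$N=\sqrt K\,\exp\big(\Theta(1/\rho)\big),$$
with implied constants depending on the ROI and the basis. The lower bound holds for every such basis and every reconstruction method, even if only the ROI is to be recovered. The upper bound holds on the entire field of view, for a Haar basis whose edges all point at the ROI. With $\rho$ of order $K^{-1/2}$, as in [9], the optimal constant is $\exp(\Theta(\sqrt K))$, and the convex program of [9] attains it in this basis.

The main step is an inequality for $K$-term sums $h$ in that basis, with arbitrary positions and scales:
$$|h|_{BV}\le C\sqrt K\,\|\text{ROI data of }h\|.$$
Cohen, DeVore, Petrushev and Xu [5] proved this Bernstein inequality for Haar sums with $\|h\|_2$ on the right, which amounts to complete data. That the jump across an edge can be read from nearly tangent rays is the principle of local tomography [7, 14]. Our contribution is to make this quantitative for all scales at once, by a counting argument that loses no logarithm.

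Sec. 2 fixes the setting. Sec. 3 proves the lower bound and applies its null function to the ridgelet prior of [9]. Sec. 4 constructs the basis and derives the reconstruction guarantees, and Sec. 5 discusses their scope. The longer proofs are in the Appendix.

## 2. Data norms and noise constants in the ROI reconstruction problem

Let the field of view $\Omega\subset\mathbb R^2$ be a bounded measurable set containing the unit disk. Let the ROI be $S=\{|x|<a\}$, with $0<a<1$. Images are real functions in $L^2(\Omega)$, extended by zero. With $\mathbf e_\theta=(\cos\theta,\sin\theta)$, the Radon transform is
$$Wf(\theta,\tau)=\int_{x\cdot\mathbf e_\theta=\tau}f\,ds,\qquad \theta\in[0,\pi),\ \tau\in\mathbb R .$$
We write $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$, and transform sinograms in $\tau$ only. Let $Y$ be the Hilbert space of sinograms with norm
$$\|y\|_Y^2=\frac1{2\pi}\int_0^\pi\!\!\int_{\mathbb R}(1+|r|)\,|\hat y(\theta,r)|^2\,dr\,d\theta .$$
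The Fourier slice theorem $\widehat{Wf}(\theta,r)=\hat f(r\mathbf e_\theta)$ and the Cauchy–Schwarz inequality give
$$\|Wf\|_Y^2=\|Wf\|_{L^2}^2+2\pi\|f\|_2^2,\qquad \|Wf\|_{L^2}^2\le\pi\operatorname{diam}(\operatorname{supp}f)\,\|f\|_2^2. \tag{1}$$
Complete tomography is therefore well conditioned in this norm, and any instability below is due to truncation.

Let $M$ denote restriction to $|\tau|<a$. We give $Y_a=MY$ the quotient norm $\|z\|_a=\min\{\|y\|_Y:My=z\}$ and put $\tilde W=MW$.

Fix an orthonormal basis of $L^2(\Omega)$. Let $c_1^*(f)\ge c_2^*(f)\ge\cdots$ be the moduli of the coefficients of $f$, and let $f_K$ be the sum of the $K$ largest terms. We call $f$ *$K$-sparse* if $f=f_K$, and set
$$\|f\|_\#=\sum_{k\ge1}c_k^*(f),\qquad \sigma_K(f)=\sum_{k>K}c_k^*(f).$$
Positive constants $c,C$ depend only on $a$, $\Omega$ and the basis, and may change from line to line.

**Definition 2.1.** Let $U=S$ or $U=\Omega$, let $K\ge1$ be an integer, and let $\rho>0$. A number $N$ is *achievable* if for each $\epsilon>0$ there is a map $\Delta:Y_a\to L^2(U)$ such that
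$$\|\Delta(y_0)-f\|_{L^2(U)}\le\rho\,\sigma_K(f)+N\epsilon$$
whenever $\|f\|_\#<\infty$ and $\|\tilde Wf-y_0\|_a\le\epsilon$. The *noise constant* $N_U(K,\rho)$ is the infimum of the achievable $N$, or $\infty$ if there is none.

This is instance optimality in the sense of [2, 4]. Clearly $N_S\le N_\Omega$. If $\epsilon>\|\tilde Wh\|_a$, the data $y_0=0$ are compatible with both $h$ and $-h$. By the triangle inequality, every achievable $N$ therefore satisfies
$$\|h\|_{L^2(U)}\le\rho\,\sigma_K(h)+N\|\tilde Wh\|_a\qquad\text{whenever }\|h\|_\#<\infty. \tag{2}$$

We will test (2) with the classical radial null function [12]. Take a nonzero $q\in C_c^\infty(a^2,1)$ with $q\ge0$, and put
$$h^0(x)=-\frac1\pi\int_{\mathbb R}q'(|x|^2+u^2)\,du .$$
This function is smooth and compactly supported in the unit disk. Integration in polar coordinates gives $Wh^0(\theta,\tau)=q(\tau^2)$, so $\tilde Wh^0=0$. Also $h^0(0)=-\frac1{2\pi}\int q(s)s^{-3/2}ds\neq0$. We scale $q$ so that $\|h^0\|_{L^2(S)}=1$.

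## 3. Limits of robust width in ROI CT reconstruction

As in [9], we treat the sinogram and the image jointly. On $\mathcal H=Y\times L^2(\Omega)$ define
$$\Phi(y,f)=(y-Wf,\;My)\in Y\times Y_a,\qquad \|(y,f)\|_\#=\|f\|_\#.$$

**Definition 3.1** ([3]). The operator $\Phi$ has the *$(\rho,\eta)$-RWP* if $\|x\|\le\rho\|x\|_\#$ for all $x\in\mathcal H$ with $\|\Phi x\|<\eta\|x\|$. Let $\eta(\rho)$ be the supremum of the admissible $\eta>0$, or $0$ if there is none.

For $K$-sparse images, [9, Theorem 3.4] requires this property for some $\rho<1/(2\sqrt K)$.

**Definition 3.2.** The basis is *compressive* if $\sup_k k\,c_k^*(f)<\infty$ for every smooth $f$ compactly supported in the unit disk.

An equivalent condition is $\|f-f_K\|_2=O(K^{-1/2})$ for these $f$.

**Theorem 3.3. Lower bound for all reconstruction methods.** *For every compressive basis,*
$$N_S(K,\rho)\ge c\sqrt K\exp(c/\rho)\qquad(K\ge1,\ \rho>0),$$
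*and $\eta(\rho)\le C\exp(-c/\rho)$ for $0<\rho\le1/2$. If moreover $\|h^0\|_\#<\infty$, then $N_S(K,\rho)=\infty$ whenever $\rho\,\sigma_K(h^0)<1$.*

*Proof.* We bound any $N$ that satisfies (2) with $U=S$. Let $A=\sup_k k\,c_k^*(h^0)$. For $m\ge K$,
$$\|h^0-h^0_m\|_2\le\frac A{\sqrt m},\qquad \|\tilde Wh^0_m\|_a\le\frac{A\|\tilde W\|}{\sqrt m},\qquad \sigma_K(h^0_m)\le A\log\frac mK. \tag{3}$$
Put $t=K\exp(1/(4A\rho))$ and $m=\lfloor t\rfloor\ge\max(K,t/2)$.

If $m\ge16A^2$, then (2) applied to $h^0_m$ gives
$$\frac34\le\frac14+\frac{NA\|\tilde W\|}{\sqrt m},$$
so $N\ge c\sqrt t$. Otherwise $t\le32A^2$. Applying (2) to one basis function that does not vanish on $S$ gives $N\ge c$, and again $N\ge c\sqrt t$. This proves the first claim.

The RWP implies $\|x\|\le\rho\|x\|_\#+\|\Phi x\|/\eta$ for every $x$. Take $x=(Wh,h)$ and use $\|h\|_\#\le\|h\|_2+\sigma_1(h)$. For $\rho\le1/2$ we obtain
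$$\|h\|_2\le2\rho\,\sigma_1(h)+\frac2\eta\|\tilde Wh\|_a .$$
This has the form (2), so $2/\eta\ge c\exp(c/\rho)$. The last claim is (2) with $h=h^0$. $\square$

**Remark 1.** Compression that is much better than Haar compression thus destroys the guarantee, and this affects the ridgelet prior. The continuous analogue of the norm in [9, Example 2] is
$$\|(y,f)\|_{\rm ridge}^2=\int_0^\pi\Big(\|Ty(\theta,\cdot)\|_{\ell^1}^2+\|TWf(\theta,\cdot)\|_{\ell^1}^2\Big)d\theta,$$
where $T$ is the transform associated with a bounded, compactly supported wavelet of mean zero.

At level $j\ge0$, the function $q(\tau^2)$ has $O(2^j)$ nonzero coefficients, of size $O(2^{-3j/2})$. At level $j<0$ it has $O(1)$ nonzero coefficients, of size $O(2^{j/2})$. Hence $x^0=(Wh^0,h^0)$ has finite ridgelet norm, while $\Phi x^0=0$. The RWP therefore fails for every $\eta>0$ once $\rho<\|x^0\|/\|x^0\|_{\rm ridge}$. In the continuum, this prior can meet the hypothesis of [9, Theorem 3.4], with $\rho$ of order $K^{-1/2}$, only for bounded $K$.

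## 4. The star Haar basis and sparse ROI CT reconstruction

By Theorem 3.3, a compressive basis can work at every sparsity level only if the coefficients of $h^0$ decay like $O(1/k)$ without being summable. This suggests the Haar basis. We arrange its discontinuities so that all of them lie on measured lines.

**Example 1.** Fix $n\ge4$, and put $\kappa=\sin(2\pi/n)$ and $u_k=\mathbf e_{2\pi k/n}$. Define
$$\Lambda_kz=z_1u_k+z_2u_{k+1},\qquad \Omega=\bigcup_{k=0}^{n-1}\Lambda_k[0,1]^2 .$$
This is a star of $n$ rhombi, each of area $\kappa$. It contains the unit disk, since $|\Lambda_kz|\ge\max(z_1,z_2)$ for $z_1,z_2\ge0$.

The usual orthonormal Haar basis of $L^2([0,1]^2)$ consists of the constant and three wavelets for each dyadic square. The *star Haar basis* consists of the functions $\kappa^{-1/2}\psi\circ\Lambda_k^{-1}$, where $\psi$ runs through that basis and $0\le k<n$. We use it for the rest of the paper.

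The images of the dyadic squares of side $2^{-j}$ are the *cells* of level $j$, and a wavelet has the level of its cell. Let $V_j$ be the space of images that are constant on these cells. Let $\mathcal E_j$ be the set of their sides, which we call *edges*. An edge $E\in\mathcal E_j$ has length $2^{-j}$, a midpoint $x_E$, and a chosen unit normal $\nu_E$. By construction,
$$|x_E\cdot\nu_E|\le\kappa. \tag{4}$$
Thus the line through every edge meets the ROI when $\kappa<a$.

Let $|f|_{BV}$ denote total variation on $\mathbb R^2$. We use the following theorem of Cohen, DeVore, Petrushev and Xu [5], which Needell and Ward [13] applied in compressed sensing: *the $k$-th largest $L^2$-normalized Haar wavelet coefficient of a function on the unit square is at most $C/k$ times its total variation.* Apply it on each rhombus, and bound the $n$ constant terms by the Sobolev inequality. This yields
$$\|f\|_2+\sup_k k\,c_k^*(f)\le C|f|_{BV}. \tag{5}$$
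In particular, the star Haar basis is compressive.

For a finite Haar sum $v$, let $b_E(v)$ be the integral over $E$ of the jump of $v$ in the direction $\nu_E$. These quantities can be measured from ROI data.

**Proposition 1.** *Let $\kappa<a$. There are linear functionals $r_E$ on $L^2(\Omega)$, one for each edge of each level, such that:*

*(a) $r_E(v)=b_E(v)$ for $E\in\mathcal E_j$ and $v\in V_j$;*

*(b) $\sum_{j\le i}\sum_{E\in\mathcal E_j}|r_E(\psi)|^{1/2}\le C$ for every basis wavelet $\psi$ of level $i$;*

*(c) $\sum_{j\ge0}\sum_{E\in\mathcal E_j}|r_E(h)|^2\le C\|\tilde Wh\|_a^2$ for every $h\in L^2(\Omega)$.*

*Proof.* See Appendix A.1. $\square$

**Theorem 4.1. Bernstein inequality for ROI data.** *Let $\kappa<a$. Every $K$-sparse $h$ satisfies*
$$|h|_{BV}\le C\sqrt K\,\|\tilde Wh\|_a .$$

*Proof.* See Appendix A.2. $\square$

**Remark 2.** By (5), it follows that $\|h\|_2\le C\sqrt K\|\tilde Wh\|_a$ for $K$-sparse $h$. The truncations in (3) show that no compressive basis admits a smaller order than $\sqrt K$.

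We now pass to images that are not exactly sparse.

**Proposition 2.** *Let $\kappa<a$. For all integers $K,m\ge1$ and all $h$ with $\|h\|_\#<\infty$,*
$$\|h\|_2+\max_{k\le K}k\,c_k^*(h)\le\frac{C_0}m\,\sigma_K(h)+C_0\,2^{m/2}\sqrt K\,\|\tilde Wh\|_a, \tag{6}$$
*where $C_0$ depends only on $a$ and $n$.*

*Proof.* Put $K_l=2^lK$ and $s_l=\sum_{K_{l-1}<k\le K_l}c_k^*(h)$ for $l\ge1$. The coefficients with $K_l<k\le K_{l+1}$ are at most $2s_l/K_l$, so their $\ell^2$ norm is at most $2s_l/\sqrt{K_l}$. Hence
$$\sum_{l\ge1}\sqrt{K_l}\,\|h-h_{K_l}\|_2\le2\sum_{l\ge1}\sum_{i\ge l}2^{(l-i)/2}s_i\le7\sigma_K(h).$$
Choose $l\le m$ with $\sqrt{K_l}\|h-h_{K_l}\|_2\le7\sigma_K(h)/m$. By Theorem 4.1,
$$|h_{K_l}|_{BV}\le C\sqrt{K_l}\big(\|\tilde Wh\|_a+\|h-h_{K_l}\|_2\big)\le C2^{m/2}\sqrt K\|\tilde Wh\|_a+\frac Cm\sigma_K(h).$$
Apply (5) to $h_{K_l}$, whose $K$ largest coefficients are those of $h$, and add $\|h-h_{K_l}\|_2$. $\square$

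**Theorem 4.2. Optimal interior and exterior reconstruction.**

*(i) If $\sin(2\pi/n)<a$, then for all $K\ge1$ and $\rho>0$,*
$$c\sqrt K\exp(c/\rho)\le N_S(K,\rho)\le N_\Omega(K,\rho)\le C\sqrt K\exp(C/\rho).$$

*(ii) If $\sin(2\pi/n)>a$, there is a sequence $\gamma_K\to0$ such that $N_\Omega(K,\rho)=\infty$ whenever $\rho\gamma_K<1$.*

*Proof.* The lower bound in (i) is Theorem 3.3. For the upper bound we use a decoder of the kind considered in [4]. Among all $f'$ with $\|f'\|_\#<\infty$ and $\|\tilde Wf'-y_0\|_a\le\epsilon$, let $\Delta(y_0)$ be one that minimizes $\sigma_K$ to within $\epsilon$. If there is no such $f'$, put $\Delta(y_0)=0$.

For $f$ as in Definition 2.1, the error $h=\Delta(y_0)-f$ satisfies
$$\sigma_{2K}(h)\le2\sigma_K(f)+\epsilon,\qquad \|\tilde Wh\|_a\le2\epsilon .$$
Now apply (6) with $2K$ in place of $K$ and $m=\lceil2C_0/\rho\rceil$. For (ii), see Appendix A.3. $\square$

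**Remark 3.** Part (i) covers every ROI radius, by taking $n\ge2\pi/a$. For $n=4$ we have the Cartesian Haar basis on the four quadrants of $[-1,1]^2$, and part (ii) applies for every $a<1$. The orientation of the edges is therefore essential.

The decoder just used is not convex. The next theorem verifies the hypothesis of [9] and analyzes the convex program proposed there, with fidelity tolerance $\alpha$ and consistency tolerance $\beta$.

**Theorem 4.3. Robust width and convex reconstruction.** *Let $\sin(2\pi/n)<a$.*

*(i) For $0<\rho\le1/2$, we have $\exp(-C/\rho)\le\eta(\rho)\le C\exp(-c/\rho)$.*

*(ii) Let $\alpha,\beta,\delta\ge0$, $\|f\|_\#<\infty$ and $\|\tilde Wf-y_0\|_a\le\alpha$. Suppose that $(y^*,f^*)$ minimizes $\|f^*\|_\#$ to within $\delta$ subject to*
$$\|My^*-y_0\|_a\le\alpha,\qquad \|y^*-Wf^*\|_Y\le\beta .$$
*Then, for all $K\ge1$ and $0<\rho\le1$,*
$$\|f^*-f\|_2\le\rho\big(\sigma_K(f)+\delta\big)+C\big(K^C+\exp(C/\rho)\big)(\alpha+\beta).$$

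*Proof.* (i) The upper bound is in Theorem 3.3. For $x=(y,f)$ we have $\|y\|_Y\le\|\Phi x\|+C\|f\|_2$ and $\|\tilde Wf\|_a\le2\|\Phi x\|$. Thus (6) with $K=1$ gives, for a constant $C_1$,
$$\|x\|\le\frac{C_1}m\|x\|_\#+C_12^{m/2}\|\Phi x\|.$$
Take $m=\lceil2C_1/\rho\rceil$ and $\eta=2^{-m/2}/(2C_1)$. If $\|\Phi x\|<\eta\|x\|$, the last term is less than $\|x\|/2$, and so $\|x\|\le\rho\|x\|_\#$.

(ii) Put $h=f^*-f$ and $\epsilon=2\alpha+\beta$, so that $\|\tilde Wh\|_a\le\epsilon$. Since $(Wf,f)$ is feasible, $\|f+h\|_\#\le\|f\|_\#+\delta$. Split the coefficients into the positions of the $K$ largest terms of $f$ and the rest, as in [8]. The triangle inequality gives
$$\|h\|_\#\le2\sum_{k\le K}c_k^*(h)+2\sigma_K(f)+\delta .$$
By (6) with $m=\lceil4C_0(1+\log K)\rceil$, the sum is at most $\frac14\|h\|_\#+CK^C\epsilon$. Therefore
$$\|h\|_\#\le4\sigma_K(f)+2\delta+CK^C\epsilon .$$
Finally, (6) with $K=1$ and $m=\lceil4C_0/\rho\rceil$ gives $\|h\|_2\le\frac\rho4\|h\|_\#+C\exp(C/\rho)\epsilon$. $\square$

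## 5. Scope of the results and discussion

With exact data and zero tolerances, Theorem 4.3 shows that $\ell^1$ minimization recovers every finite star Haar sum on all of $\Omega$, however many terms it has. With $\rho=K^{-1/2}$ its noise constant is $\exp(C\sqrt K)$. By Theorem 3.3, changing the method or the compressive basis can improve only the constants in this expression. The exponential is the cost of the small factor in front of $\sigma_K$: for $\rho=1/(1+\log K)$, the same minimizer has a noise constant polynomial in $K$.

The data norm in [9] is $L^2$. Theorem 3.3 holds in that norm with the same proof, since it uses only the boundedness of $\tilde W$. Positive results in $L^2$ need a finite resolution even for complete data, because (1) gives $\|W\psi\|_{L^2}\le C2^{-j/2}$ for a wavelet of level $j$. For the RWP, this factor is the only loss apart from constants.

To see this, let $\kappa<a$ and $h\in V_J$. Then $\|h(\cdot+x)-h\|_2^2\le C\min(1,2^J|x|)\|h\|_2^2$, so $\|h\|_{H^{1/4}}\le C2^{J/4}\|h\|_2$. By the Fourier slice theorem, the same bound holds for $Wh$ in $L^2([0,\pi);H^{3/4})$. Interpolating between $L^2$ and $H^{3/4}$ on $(-a,a)$ gives
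$$\|\tilde Wh\|_a\le C\big(2^{J/2}\|\tilde Wh\|_{L^2}\big)^{1/3}\|h\|_2^{2/3}.$$
Together with (6), this shows that $\tilde W:V_J\to L^2$ has the $(\rho,\,2^{-J/2}\exp(-C/\rho))$-RWP for $0<\rho\le1$, with $C$ independent of $J$.

The results have several limitations. The data are continuous in angle and offset, and we have not tracked the dependence of the constants on $a$ and $n$. The case $\sin(2\pi/n)=a$ is not treated, and Theorem 4.2(ii) makes no claim about $N_S$. Finally, the prior $\|f\|_\#<\infty$ is restrictive. When $\kappa<a$ it excludes some smooth images, including $h^0$, as Theorem 3.3 shows it must.

## 6. Conclusion

For continuous ROI data measured in $H^{1/2}$, the robust width hypothesis of [9] can be met at every sparsity level and for every ROI radius, with exterior reconstruction included. The continuous ridgelet prior does not achieve this, but a Haar basis whose edges point at the ROI does. Its noise constant $\sqrt K\exp(\Theta(1/\rho))$ is optimal among compressive orthonormal bases, up to the constants in the prefactor and the exponent.

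## Appendix

### A.1. Proof of Proposition 1

We construct a localized backprojection for each edge, and then correct for the interaction between edges of the same level. The backprojections behave like the vaguelettes of [6].

*Step 1: a profile made of nearly parallel rays.* Fix $d>0$ with $\kappa+3d<a$. Choose $\chi\in C_c^\infty(-d,d)$ with $\chi(0)=1$, and $\zeta\in C_c^\infty(0,1)$ with $48\int\zeta(t)t^{-5}dt=1$. Define
$$F(x)=\int\chi(s)\,\zeta^{(5)}(x_1+sx_2)\,ds .$$
This function vanishes unless $|x_1|\le1+|x_2|$. For $|x_2|\ge1$, five integrations by parts give
$$F(x)=-x_2^{-5}\int\chi^{(5)}(s)\,\zeta(x_1+sx_2)\,ds=O(|x_2|^{-6}).$$
The derivatives of $F$ have the same form, with $\chi$ multiplied by a power of $s$ and $\zeta$ replaced by a derivative. Thus
$$|F(x)|+|\nabla F(x)|+|\nabla^2F(x)|\le C(1+|x|)^{-6}. \tag{7}$$
Moreover, as $R\to\infty$,
$$\int_{-R}^RF(0,t)\,dt=\int\chi(u/R)\,\frac{\zeta^{(4)}(u)-\zeta^{(4)}(-u)}u\,du\ \longrightarrow\ 2\int\frac{\zeta^{(4)}(u)}u\,du=1. \tag{8}$$

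*Step 2: construction of $r_E$, and (a).* The cells of level $j$ extend, sector by sector, to an edge-to-edge tiling of the plane by congruent rhombi. Hence the midpoint of $E\in\mathcal E_j$ is at distance at least $\kappa2^{-j-1}$ from every other edge in $\mathcal E_j$. Comparison with an integral gives
$$\sup_x\sum_{E'\in\mathcal E_{j'}}(1+2^j|x-x_{E'}|)^{-3}\le C4^{j'-j}\qquad(j'\ge j). \tag{9}$$

Let $\mu\ge1/d$ be a constant to be chosen. For $E\in\mathcal E_j$ with unit tangent $t_E$, put
$$A_E(x)=\mu F\big(\mu2^j(x-x_E)\cdot\nu_E,\ \mu2^j(x-x_E)\cdot t_E\big),\qquad \phi_E=-\nu_E\cdot\nabla A_E,$$
and let $\omega_E(x)=(1+2^j|x-x_E|)^{-6}$.

The gradient of $v\in V_j$ is the measure with density $2^jb_{E'}(v)\nu_{E'}$ on each $E'\in\mathcal E_j$. Therefore
$$\langle v,\phi_E\rangle=\sum_{E'\in\mathcal E_j}G_{EE'}\,b_{E'}(v),\qquad G_{EE'}=2^j(\nu_E\cdot\nu_{E'})\int_{E'}A_E\,ds .$$
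By (7) and (8), $G_{EE}=\int_{-\mu/2}^{\mu/2}F(0,t)\,dt=1+O(\mu^{-5})$. For $E'\ne E$ we use (7) and the separation of the edges. Together, these show that $H=I-G$ satisfies
$$|H_{EE'}|\le C\mu^{-5}\,\omega_E(x_{E'}),$$
with $C$ independent of $j$ and $\mu$.

By (9), we can fix $\mu$, independently of $j$, so that all row and column sums of $(|H_{EE'}|^{1/2})$ are at most $1/2$. Schur's test then gives $\|H\|_{2\to2}\le1/2$. Subadditivity of the square root gives $\sum|(Hz)_E|^{1/2}\le\frac12\sum|z_E|^{1/2}$. The Neumann series yields
$$\|G^{-1}z\|_2\le2\|z\|_2,\qquad \sum_E|(G^{-1}z)_E|^{1/2}\le2\sum_E|z_E|^{1/2}. \tag{10}$$
Define, level by level,
$$\big(r_E(h)\big)_{E\in\mathcal E_j}=G^{-1}\big(\langle h,\phi_E\rangle\big)_{E\in\mathcal E_j}.$$
Then (a) holds. By (10), it suffices to prove (b) and (c) with $\langle\cdot,\phi_E\rangle$ in place of $r_E$. Since $\mu$ is now fixed, (7) gives
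$$|A_E|\le C\omega_E,\qquad |\nabla\phi_E|\le C4^j\omega_E. \tag{11}$$

*Step 3: proof of (b).* A wavelet $\psi$ of level $i\ge j$ has mean zero, $L^1$ norm at most $2^{-i}$, and support of diameter at most $2^{1-i}$. If $x_\psi$ is a point of its support, (11) gives
$$|\langle\psi,\phi_E\rangle|\le C4^{j-i}\omega_E(x_\psi).$$
By (9), the square roots sum over $\mathcal E_j$ to at most $C2^{j-i}$. Summing over $j\le i$ proves (b).

*Step 4: proof of (c).* Let $E\in\mathcal E_j$ and $E'\in\mathcal E_{j'}$ with $j'\ge j$. The triangle inequality gives $\omega_E(x)\omega_{E'}(x)\le\omega_E(x_{E'})$. Integrating by parts and using (11), we get
$$|\langle\phi_E,\phi_{E'}\rangle|\le C4^j\!\int\omega_E\,\omega_{E'}\le C4^j\omega_E(x_{E'})^{1/2}\!\int\omega_{E'}^{1/2}\le C4^{j-j'}\omega_E(x_{E'})^{1/2}.$$
By (9), this block of the Gram matrix has row sums at most $C$ and column sums at most $C4^{j-j'}$. Its norm is therefore at most $C2^{j-j'}$. Summing over the blocks shows that, for finitely supported $z$,
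$$\Big\|\sum_Ez_E\phi_E\Big\|_{L^2(\mathbb R^2)}\le C\|z\|_2. \tag{12}$$

Next, by definition,
$$\phi_E(x)=-\mu^22^j\int\chi(s)\,\zeta^{(6)}\big(\mu2^j(\nu_E+st_E)\cdot(x-x_E)\big)\,ds .$$
Write $\nu_E+st_E=\pm\sqrt{1+s^2}\,\mathbf e_\theta$ and change variables from $s$ to $\theta$. This gives
$$\phi_E(x)=\int_0^\pi g_E(\theta,x\cdot\mathbf e_\theta)\,d\theta,$$
where $g_E$ is bounded, and is smooth with mean zero in $\tau$. By (4) and $|x_E|\le2$, on the support of $g_E$ we have
$$|\tau|\le|x_E\cdot\mathbf e_\theta|+1/\mu\le\kappa+3d<a .$$

Let $g=\sum z_Eg_E$ and $\phi=\sum z_E\phi_E$. Fourier inversion in $\tau$ gives $\hat\phi(r\mathbf e_\theta)=2\pi\hat g(\theta,r)/|r|$. Hence
$$\|\phi\|_{L^2(\mathbb R^2)}^2=\int_0^\pi\!\!\int_{\mathbb R}|\hat g(\theta,r)|^2\,\frac{dr\,d\theta}{|r|}.$$
If $y\in Y$ and $My=\tilde Wh$, the support property and the Cauchy–Schwarz inequality give
$$|\langle h,\phi\rangle|=|\langle Wh,g\rangle_{L^2}|=|\langle y,g\rangle_{L^2}|\le\|y\|_Y\|\phi\|_{L^2(\mathbb R^2)} .$$
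Minimize over $y$, apply (12), and take the supremum over $\|z\|_2\le1$. This proves (c). $\square$

### A.2. Proof of Theorem 4.1

Let $h\ne0$ be $K$-sparse. Put $B=|h|_{BV}$ and $t=B/(QK)$, where $Q$ is a large constant to be chosen. We will find about $QK$ edges that each carry variation of order $t$. We then show that only $O(\sqrt Q\,K)$ of them can be measured incorrectly.

*Step 1: many edges carry a jump.* Each basis function jumps along at most 12 edges, and its jump is constant on each. So at most $12K$ edges are involved in $h$. On each straight line, cut the union of the involved edges contained in that line at their endpoints. This produces at most $24K$ nonoverlapping segments $I$ in total. Each lies within an edge, and the jump of $h$ has constant modulus $J_I$ on it. Thus $B=\sum_IJ_I|I|$.

If $J_I|I|\ge8t$, choose the integer $j$ with $2t\le J_I2^{-j}<4t$. Then $2^{-j}<|I|$, so the edge containing $I$ is a union of edges of level $j$. The number of these that lie in $I$ is at least
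$$2^j|I|-2\ge\frac{J_I|I|}{4t}-2 .$$
If $J_I|I|<8t$, we select no edge, and the right side is negative.

Let $\mathcal F$ be the family of all selected edges. Any two of its members share at most one point, and
$$|b_E(h)|\ge2t\quad(E\in\mathcal F),\qquad \#\mathcal F\ge\frac B{4t}-48K=\Big(\frac Q4-48\Big)K. \tag{13}$$

*Step 2: each basis function causes few errors.* We claim that every basis function $\psi$ satisfies
$$\sum_{E\in\mathcal F}|r_E(\psi)-b_E(\psi)|^{1/2}\le C, \tag{14}$$
with $C$ independent of $Q$.

If $\psi\in V_0$, all terms vanish by Proposition 1(a). Let $\psi$ be a wavelet of level $i$. Since $\psi\in V_{i+1}$, the terms of level greater than $i$ vanish for the same reason. For the remaining terms, Proposition 1(b) bounds the contribution of $r_E(\psi)$.

An edge of level at most $i$ does not enter the interior of the cell of $\psi$. So $b_E(\psi)\neq0$ only if $E$ contains a side of that cell. Because the members of $\mathcal F$ do not overlap, at most four of them do so. For each of these, $|b_E(\psi)|\le2^{-i}\|\psi\|_\infty=\kappa^{-1/2}$. This proves (14).

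*Step 3: counting.* Expand $h$ in the basis. By subadditivity of the square root, (14) and (5),
$$\sum_{E\in\mathcal F}|r_E(h)-b_E(h)|^{1/2}\le C\sum_{k\le K}\Big(\frac Bk\Big)^{1/2}\le C_2\sqrt{BK}=C_2\sqrt{Qt}\,K,$$
where $C_2$ is independent of $Q$. Hence at most $C_2\sqrt Q\,K$ members of $\mathcal F$ have $|r_E(h)-b_E(h)|\ge t$.

Fix $Q$ with $Q/4-48-C_2\sqrt Q\ge1$. By (13), at least $K$ distinct edges have $|r_E(h)|\ge t$. Proposition 1(c) gives $Kt^2\le C\|\tilde Wh\|_a^2$, and therefore
$$B=QKt\le C\sqrt K\,\|\tilde Wh\|_a .\qquad\square$$

### A.3. Proof of Theorem 4.2(ii)

*Step 1: a point where neither edge direction is measured.* Let $\kappa>a$. Choose a dyadic rational $p_0<1$ and a number $a'$ with $a<a'<p_0\kappa$. Put $p=(p_0,p_0)$ and $x_0=\Lambda_0p$, and define
$$\Theta=\{\theta:|x_0\cdot\mathbf e_\theta|\le a'\},\qquad \Gamma=\{r\Lambda_0^{T}\mathbf e_\theta:\ \theta\in\Theta,\ r\in\mathbb R\}.$$
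If $\mathbf e_\theta$ is orthogonal to $u_0$ or $u_1$, then $|x_0\cdot\mathbf e_\theta|=p_0\kappa>a'$. So the closed symmetric cone $\Gamma$ meets the coordinate axes only at the origin.

*Step 2: a summable Haar series with no frequencies in $\Gamma$.* We construct a nonzero $v\in L^2(\mathbb R^2)$ with $\hat v=0$ on $\Gamma$ and with summable coefficients in the Haar wavelet basis of $L^2(\mathbb R^2)$.

Let $\Pi$ be a Fourier multiplier whose symbol is real, even, homogeneous of degree zero and smooth away from the origin. Choose the symbol to equal $1$ on $\Gamma$ and to vanish in conic neighborhoods of the axes. Let $(D_k)_{k\in\mathbb Z}$ be a smooth Littlewood–Paley decomposition, with real even symbols supported in $2^{k-1}\le|\xi|\le2^{k+1}$. Let $\mathcal B$ be the space of $g\in L^2(\mathbb R^2)$ with
$$\|g\|_{\mathcal B}=\sum_k2^k\|D_kg\|_1<\infty .$$
Bernstein's inequality for band-limited functions gives $\|g\|_2\le C\|g\|_{\mathcal B}$, and $\mathcal B$ is a Banach space.

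Let $P_i$ average over the dyadic squares of side $2^{-i}$. For an integer $l\ge1$, define
$$Zg=\sum_k(P_{k+l}-I)D_kg .$$
Write $u=D_kg$ and $w=(P_{k+l}-I)u$. The Poincaré and Bernstein inequalities give
$$\|w\|_1\le C2^{-l}\|u\|_1,\qquad \|w\|_2\le C2^{k-l}\|u\|_1 .$$
The distribution $\partial_1\partial_2P_iu$ is a sum of point masses at the grid points. Each mass is the integral of $\partial_1\partial_2u$ against a bilinear hat function, and these hat functions sum to one. Thus $\partial_1\partial_2w$ is a measure of total mass at most $2\|\partial_1\partial_2u\|_1\le C4^k\|u\|_1$.

The symbol of $D_i\Pi$ vanishes near the axes. Dividing it by $\xi_1\xi_2$ therefore gives a multiplier whose kernel has $L^1$ norm $C4^{-i}$. It follows that
$$\|\Pi w\|_{\mathcal B}\le C\|u\|_1\sum_i\min\big(2^{i-l},\,4^k2^{-i}\big)\le C2^{k-l/2}\|u\|_1 .$$
Summing over $k$, we obtain, with $C$ independent of $l$,
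$$\|Zg\|_2\le C2^{-l}\|g\|_{\mathcal B},\qquad \|\Pi Zg\|_{\mathcal B}\le C2^{-l/2}\|g\|_{\mathcal B}.$$

Fix a real $g_0\ne0$ with $\hat g_0\in C_c^\infty(\mathbb R^2\setminus\Gamma)$. For large $l$, the equation $g+\Pi Zg=g_0$ has a solution with $\|g\|_{\mathcal B}\le2\|g_0\|_{\mathcal B}$. Set
$$v=g+Zg=\sum_kP_{k+l}D_kg=g_0+(I-\Pi)Zg .$$
The last expression shows that $\hat v=0$ on $\Gamma$. It also gives $\|v-g_0\|_2\le C2^{-l}\|g_0\|_{\mathcal B}$, so $v\neq0$ for large $l$.

The Haar coefficients of $P_{k+l}u$ vanish at levels $i\ge k+l$. At each level $i<k+l$, their moduli sum to at most $3\cdot2^i\|u\|_1$. Hence the moduli of the coefficients of $v$ sum to at most $3\cdot2^l\|g\|_{\mathcal B}$.

*Step 3: concentration at $x_0$.* Normalize $\|v\|_2=1$. Let $\gamma_K$ be the sum of the moduli of its Haar coefficients beyond the $K$ largest, so that $\gamma_K\to0$. Let $v_m$ be the sum of its $m$ largest terms, and define $h$ by
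$$h(\Lambda_0z)=\kappa^{-1/2}\,2^j\,v_m\big(2^j(z-p)\big).$$
Fix $m$ and let $j$ be large. Since $p$ is dyadic, $h$ is then a star Haar sum with the same coefficients as $v_m$. Its support shrinks to $x_0$ as $j\to\infty$.

Once this support lies within distance $a'-a$ of $x_0$, the sinogram $\mathbf 1_\Theta(\theta)Wh$ extends $\tilde Wh$. The Fourier slice theorem and (1) give
$$\limsup_{j\to\infty}\|\tilde Wh\|_a^2\le\frac1{2\pi}\int_\Gamma|\hat v_m|^2\le2\pi\|v-v_m\|_2^2 .$$
If a finite $N$ is achievable for $U=\Omega$, then (2) implies
$$\|v_m\|_2\le\rho\gamma_K+\sqrt{2\pi}\,N\,\|v-v_m\|_2 .$$
Letting $m\to\infty$ gives $\rho\gamma_K\ge1$. Hence $N_\Omega(K,\rho)=\infty$ whenever $\rho\gamma_K<1$. $\square$
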